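# WASP: A Whitened Scan Pursuit that Locates Group Sparse Signatures at the Sharp Measurement Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A radar return from extended targets has K nonzero samples that fall into g groups of unknown position, length and power. Reconstructing it takes at least K linear measurements. We show that locating the groups can take far fewer, and we determine how many. For a Gaussian sensing matrix, Gaussian amplitudes and separated groups much longer than log N, each group has an explicit threshold that accounts for noise and for masking by all other groups. Above it, a polynomial-time algorithm finds the group without false alarms. Below it, every algorithm fails. For g equal groups of length d and no noise, the threshold is $2\sqrt{Kg\log(N/d)}$, a vanishing fraction of K. When the groups have at least polylogarithmic length and no amplitude is too small, we also recover the exact support from fewer than K measurements, and the signal from exactly K.**

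## I. INTRODUCTION

In ultra-wide band radar, the echo of an extended target occupies a run of consecutive time samples. The first purpose of imaging is to find these runs. Their positions and lengths are unknown, and a deep target may be much weaker than a shallow one.

Dutta and De [1] proposed Locally Adapting Matching Pursuit (LAMP) for this task. It finds a seed in each group and grows the support around it. They evaluated it by its *relative recovery*, the fraction of the support that is found, as a function of the number $M$ of measurements. Their guarantee assumes the same restricted isometry condition as Orthogonal Matching Pursuit, so it shows no saving in measurements. This leaves the question of how few measurements suffice to find the groups, by any method.

For $M\le K$, every set of $K$ columns fits the data exactly. We show that the answer nevertheless lies in this range, and we find it with its leading constant. It has a simple meaning. Each group has a noise level at which it would just be visible in an uncompressed record. To locate the group, $M$ must exceed the effective number of degrees of freedom of the whole scene at that level.

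The main difficulty is masking. Strong groups must be suppressed by a filter learned from the same data, while the statistic that reveals a weak group must keep its exact null distribution. Our Whitened Adaptive Scan Pursuit (WASP) resolves this by using a small fraction of the rows to simulate an uncompressed observation that is essentially independent of the other rows.

Section II gives the model and the threshold, and Section III reviews earlier work. Section IV presents the algorithm, its guarantee and the matching lower bound. Section V treats exact recovery, and Section VI lists limitations and open problems.

## II. PROBLEM PRELIMINARIES

The measurement model is

$$y=Ax+w, \tag{1}$$

where

(i) $x\in\mathbb R^N$ is the signal, with support $S$ of size $K$;

(ii) $A$ is an $M\times N$ matrix of independent $N(0,1)$ entries;

(iii) $w\sim N(0,\nu^2I)$ with $\nu\ge0$, and $x,A,w$ are independent.

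We let $N\to\infty$. All parameters may depend on $N$, except an accuracy $\varepsilon\in(0,1)$, on which implied constants may depend. We write $a\ll b$ for $a=o(b)$, and "w.h.p." for "with probability $1-o(1)$". Logarithms are natural. For an interval $I$, put $L_I=\log(N/|I|)$, and let $3I$ be the concentric interval of triple length. Let

$$\varphi(s)=s/(1+s).$$

This function is increasing and concave, so $\varphi(cs)\le c\varphi(s)$ for $c\ge1$.

Fix two scales with $\log N\ll b\ll D\ll N$. A *scene* consists of intervals $S_1,\dots,S_g$, called groups, at mutual distances greater than $5D$. Their lengths satisfy $b\ll\min_l d_l$ and $\max_l d_l\le D$. The entries of $x$ are independent $N(0,p_l)$ on $S_l$, and zero elsewhere. The powers $p_l>0$ are arbitrary. Define

$$F(t)=\nu^2t+\sum_{l=1}^g d_l\,\varphi(p_lt),\qquad t_i=\frac{2}{p_i}\sqrt{\frac{\log(N/d_i)}{d_i}},\qquad M_i=F(t_i). \tag{2}$$

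We prove that **$M_i$ is the sharp threshold for locating group $i$**. A family of intervals is called *clean* if each member meets $S$, that is, if it contains no false alarm.

The detection guarantee also holds without the scene model. Split the coordinates into consecutive *cells* $c$ of length $b$. For any $x$, put

$$\bar p_c=\frac{\|x_c\|^2}{b},\qquad F_x(t)=\nu^2t+\sum_c b\,\varphi(\bar p_ct),\qquad t_I=\frac{2\sqrt{|I|L_I}}{\|x_I\|^2}. \tag{3}$$

## III. EXISTING RECOVERY TECHNIQUES

### A. Reconstruction of Group Sparse Signals

Model-based pursuit reconstructs signals with $g$ unknown groups from $O(K+g\log(N/g))$ measurements [2], and extends to graphs [3]. For known blocks and $K$ proportional to $N$, message passing with James–Stein shrinkage approaches $M=K$ as the block length grows [4]. These reconstruction thresholds cannot go below $K$.

### B. Support Recovery with Few Measurements

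The closest result we know is due to Ramesh, Murthy and Tyagi [5]. They observe many independent vectors with a common support, each through its own matrix with $M<K/2$ rows. They show that order $(K/M)^2\log N$ vectors are necessary and sufficient, and their bound for unequal powers grows with the square of the power ratio. Reading a group length as a number of vectors suggests the order of our square root law. We have a single vector, unknown boundaries and unrestricted power ratios, and we obtain the leading constant.

Compressive localization of a block of positive entries is studied in [6]. There the entries can be summed coherently, which is not possible for oscillating echoes.

### C. Tools

The equation $F(t)=M$ is the effective interference equation of Tse and Hanly [7] for a receiver that knows the support and the powers. Lemma 2 is a finite-size form of it. Learning block variances and whitening with them is the idea behind block sparse Bayesian learning [8]. Our first step is a form of hard thresholding pursuit [9], and our scan follows multiscale detection for uncompressed data [10], [11]. Lemma 1 is the Gaussian conditioning used in message passing [12].

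We use the chi-square bounds [13]

$$\Pr(\chi_n^2-n>2\sqrt{nh}+2h)\le e^{-h},\qquad \Pr(n-\chi_n^2>2\sqrt{nh})\le e^{-h}. \tag{4}$$

We also use that an $m\times n$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt n-h$, except with probability $e^{-h^2/2}$.

## IV. WASP: THE PROPOSED ALGORITHM

### A. Implementation

The inputs are $A,y,\varepsilon,b,D$. The algorithm is not given $K$, $g$, $\nu$, the lengths or the powers. Put $\eta=\varepsilon/60$ and $\theta=\eta^{10}$.

For each $j\ge0$ with $2^jb\le D$, partition the coordinates into blocks of length $2^jb$. We may assume these lengths divide $N$, after appending $o(N)$ zeros to $x$ and independent Gaussian columns to $A$. Let $\mathcal J$ consist of the intervals of length at most $2D$ formed by at most $8/\eta$ consecutive blocks of one partition. It has $O(N/\ell)$ members with length in $[\ell,2\ell)$, so

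$$\sum_{J\in\mathcal J}e^{-(1+\eta)L_J}=O\big((D/N)^\eta\big)=o(1). \tag{5}$$

Every interval $I$ with $b\ll|I|\le D$ lies in some $I^*\in\mathcal J$ with $|I^*|\le(1+\eta)|I|$. To see this, cover $I$ by blocks with length in $(\eta|I|/4,\eta|I|/2]$.

The algorithm forms a bounded number of vectors $z$, called *looks*. The score of a look on $J\in\mathcal J$ is

$$\operatorname{sc}(J)=\frac{\|z_J\|^2-|J|}{2\sqrt{|J|L_J}}. \tag{6}$$

Split the rows into batches $(A^{(1)},y^{(1)})$, $(A^{(2)},y^{(2)})$, $(A^{(3)},y^{(3)})$ of sizes $M_1,m,m$, where $m=\lceil\eta M\rceil$. Let $k=\min\{\lfloor(1-4\eta)M/b\rfloor,N/b\}$.

**PSEUDO CODE**

1. *Coarse pursuit.* Start with $T=\emptyset$. Let $\hat x$ be the least squares fit on $T$ from batch 1, and put
$$\rho=y^{(2)}-A^{(2)}\hat x,\qquad v=\hat x+A^{(2)\top}\rho/m.$$
Let $T'$ be the union of the $k$ cells on which $v$ has most energy. If replacing $T$ by $T'$ reduces $\|\rho\|^2$ to less than half, do so and repeat. Otherwise keep $T$ and proceed.

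2. *Direct look.* Let $\sigma^2$ be the least integer power of 2 that is at least $\|\rho\|^2/(\eta m)^2$. Put $\rho_3=y^{(3)}-A^{(3)}\hat x$, draw $Z'\sim N(0,I)$, and form
$$u=\hat x+A^{(3)\top}\rho_3/m+\big(\sigma^2-\|\rho_3\|^2/m^2\big)_+^{1/2}Z'.$$
The direct look is $u/\sigma$.

3. *Whitened looks.* Put $\hat p_c=\|u_c\|^2/b-\sigma^2$. Call $c$ *active* if $\hat p_c\ge\theta\sigma^2$, and let $H$ be the union of the active cells. For each $\lambda=n\theta\sigma^2M$ with $n=1,\dots,\lceil1/\theta\rceil$, form
$$R=\lambda I+(1+\eta)\sum_{c\subset H}\hat p_cA_c^{(1)}A_c^{(1)\top},\qquad r=R^{-1}y^{(1)}.$$
The corresponding look is $A^{(1)\top}r/\|r\|$, restricted to $H^c$.

4. *Seeds.* An interval $J\in\mathcal J$ is a seed of a look if the look is defined on all of $J$ and $\operatorname{sc}(J)>1+2\eta$.

5. *Local adaptation.* Link seeds at distance at most $D$. In each connected class, output the highest scoring seed of the direct look. If the class has none, output its highest scoring seed over the whitened looks.

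If Step 1 ends with $\rho=0$, then $\hat x=x$ almost surely. In that case the seeds are the members of $\mathcal J$ that meet the support of $\hat x$, and the output is the set of runs of that support.

### B. Recovery Guarantee for WASP

**Theorem 1 (any signal).** *Let $x$ be fixed, and let $I$ be an interval with $b\ll|I|\le D$ and $x_I\neq0$. Suppose $M\ge(1+\varepsilon-o(1))F_x(t_I)$. For large $N$, with probability at least $1-\varepsilon$, the seeds are clean and one of them lies in $I^*$.*

**Theorem 2 (scenes).** *In a scene, suppose $M\ge(1+\varepsilon)M_i$. For large $N$, with probability at least $1-\varepsilon$, the output is clean, has at most one interval per group, and contains an interval $\hat J$ with $|\hat J\triangle S_i|\le\varepsilon d_i$.*

Both theorems also apply with any smaller $\varepsilon$. Letting the algorithm's accuracy tend to zero slowly therefore makes the failure probability and the relative error $o(1)$.

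**Lemma 1.** *Let $G$ be a standard Gaussian matrix, $e$ a fixed vector, and $\rho=Ge+w$, with $V=\|e\|^2+\nu^2>0$. Let $r\ne0$ be a function of $\rho$ and of variables $Y$ independent of $(G,w)$. Given $(\rho,Y)$,*

$$G^\top r/\|r\|\sim N\big(\mu e,\ I-ee^\top/V\big),\qquad \mu=\frac{\langle\rho,r\rangle}{V\|r\|}.$$

*On an enlarged probability space this vector equals $(\mu+\zeta/\sqrt V)e+Z$. Here $Z\sim N(0,I)$ is independent of $(\rho,Y)$, and $\zeta$ is a centered Gaussian of variance at most 1.*

*Proof.* Given $\rho$, the rows of $G$ are independent with laws $N(\rho_je/V,I-ee^\top/V)$. This gives the first claim. The covariance has a square root $I-a\,ee^\top/V$ with $a\in[1/2,1]$. Take $\zeta=-a\langle e,Z\rangle/\sqrt V$. ∎

**Lemma 2.** *Let $R=\lambda I+\sum_j\gamma_ja_ja_j^\top$, with $\lambda>0$, $\gamma_j\ge0$ and independent $a_j\sim N(0,I_n)$. Put $\tau=\operatorname{tr}R^{-1}$ and $\Phi(t)=\lambda t+\sum_j\varphi(\gamma_jt)$. Let $\lambda t\ge1$ and $\delta>0$.*

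*(a) If $n\ge(1+\delta)\Phi(t)$, then $\Pr(\tau\le t)\le3/(\delta\sqrt{\lambda t})$.*

*(b) If $n\le(1-\delta)\Phi(t)$, then $\Pr(\tau\ge t)\le3/(\delta\sqrt{\lambda t})$.*

*Proof.* Put $R_j=R-\gamma_ja_ja_j^\top$, $\tau_j=\operatorname{tr}R_j^{-1}$ and $q_j=a_j^\top R_j^{-1}a_j$. The Sherman–Morrison formula gives $\tau\le\tau_j\le\tau+1/\lambda$ and

$$n=\operatorname{tr}(R^{-1}R)=\lambda\tau+\sum_j\varphi(\gamma_jq_j).$$

Given $R_j$, the variable $q_j$ has mean $\tau_j$ and variance at most $2\tau_j/\lambda$. On the event $\tau\le t$, concavity gives

$$n-\Phi(t)\le\sum_j\varphi(\gamma_jt)\,(q_j/t-1)_+\,\mathbf 1\{\tau_j\le t+1/\lambda\}.$$

On the event $\tau\ge t$, it gives

$$\Phi(t)-n\le\sum_j\varphi(\gamma_jt)\,(1-q_j/\tau_j)_+\,\mathbf 1\{\tau_j\ge t\}.$$

Each right side has expectation at most $3\Phi(t)/\sqrt{\lambda t}$. Apply Markov's inequality. ∎

**Lemma 3.** *Fix $x$ and let $Z\sim N(0,I)$. Write $n(J)$ for the score of $Z$, and put $a(J)=\kappa^2\|x_J\|^2/(2\sqrt{|J|L_J})$. W.h.p., uniformly in $J\in\mathcal J$ and $\kappa\in\mathbb R$, the score of $\kappa x+Z$ satisfies*

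$$\operatorname{sc}(J)=(1+o(1))a(J)+n(J)+o(1),\qquad n(J)\le1+\eta. \tag{7}$$

*On any prescribed family of $O(1)$ intervals, $n(J)=o(1)$ w.h.p.*

*Proof.* The bound on $n(J)$ follows from (4) with $h=(1+\eta)L_J\ll|J|$, and (5). Also by (5), w.h.p. $|\langle x_J,Z_J\rangle|\le2\|x_J\|\sqrt{L_J}$ for all $J$. The cross term in the score is then at most

$$2\sqrt{2a(J)}\,(L_J/|J|)^{1/4}=o(1+a(J)).$$

Finally, $n(J)$ has mean zero and variance $1/(2L_J)\to0$. ∎

For the next two lemmas, let $x$ be fixed and $M\to\infty$, so that $M_1\ge(1-3\eta)M$. For a set $T$ with fit $\hat x$, put

$$e=x-\hat x,\qquad V(T)=\nu^2+\|e\|^2,\qquad E(T)=\nu^2+\|x_{T^c}\|^2.$$

Let $T_0$ be the union of the $k$ cells on which $x$ has most energy, and let $V_0=E(T_0)$.

**Lemma 4.** *W.h.p., Step 1 ends with $V_0\le V(T)\le900\eta^{-2}V_0$ and $\|\rho\|^2=(1+o(1))mV(T)$.*

*Proof.* Fix unions $T,U$ of at most $k$ cells each. Abbreviate $V=V(T)$, and suppose $V>0$, since otherwise the fit is exact. Condition on batch 1 and apply Lemma 1 to batch 2 with $r=\rho$. This gives

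$$v=x+\alpha e+\varsigma Z,\qquad \varsigma=\frac{\|\rho\|}{m},\qquad \alpha=\frac{\|\rho\|^2}{mV}-1+\frac{\varsigma\zeta}{\sqrt V}.$$

For fixed $\delta>0$, each of the following fails with probability $e^{-\Omega(M)}$:

- The least singular value of $A_T^{(1)}$ is at least $\eta\sqrt M/4$ (if $T\neq\emptyset$), and $\|y^{(1)}-A_T^{(1)}x_T\|^2\le2ME(T)$.
- $|\|\rho\|^2-mV|\le\delta mV$ and $\zeta^2\le\delta M$.
- $|\|Z_U\|^2-|U||\le\delta M$, and the projection of $Z_U$ on the span of $x_U,e_U$ has squared norm at most $\delta M$.

There are at most $N^{2k}=e^{o(M)}$ pairs $(T,U)$, because $b\gg\log N$. So w.h.p. these statements hold for all pairs, with some $\delta=o(1)$.

The first statement gives $V(T)\le33\eta^{-2}E(T)$. The second gives $\alpha=o(1)$ and $M\varsigma^2=O(V)$. With $x'=x+\alpha e$, the third gives

$$\tfrac12\|x'_U\|^2-o(V)\le\|v_U\|^2-\varsigma^2|U|\le\tfrac32\|x'_U\|^2+o(V).$$

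The sets $T_0\setminus T'$ and $T'\setminus T_0$ have equal size, and $v$ has at least as much energy on the second as on the first. Since $\|x'-x\|^2=o(V)$, it follows that

$$\|x_{T_0\setminus T'}\|^2\le12\|x_{T'\setminus T_0}\|^2+o(V)\le12V_0+o(V).$$

Hence $E(T')\le13V_0+o(V)$ and $V(T')\le429\eta^{-2}V_0+o(V)$.

Step 1 ends because it never repeats a set. At that point $V(T')\ge(\tfrac12-o(1))V$, which gives the upper bound. The lower bound is $V(T)\ge E(T)\ge V_0$. ∎

If $V_0=0$, Step 1 finds $x$ w.h.p. and both theorems follow. Assume from now on that $V_0>0$. The next lemma removes the dependence between the filter and the data to which it is applied.

**Lemma 5.** *There is a vector $Z_0\sim N(0,I)$, independent of batches 1 and 2, such that $u=x+\sigma Z_0$ except with probability $2\eta+o(1)$.*

*Proof.* Condition on batches 1 and 2, and suppose Lemma 4 holds. Put $\varsigma=\|\rho_3\|/m$ and $\alpha=\|\rho_3\|^2/(mV)-1$. Given $\rho_3$ with $\varsigma\le\sigma$, Lemma 1 shows that

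$$u\sim N\big(x+\alpha e,\ \sigma^2I-\varsigma^2ee^\top/V\big).$$

This law differs from $N(x,\sigma^2I)$ only in the single direction $e$. Comparing one-dimensional Gaussians bounds the total variation distance by $|\alpha|\sqrt V/\sigma+\varsigma^2/\sigma^2$. The same bound holds trivially if $\varsigma>\sigma$.

We have $\mathbb E|\alpha|\le\sqrt{2/m}$, $\mathbb E\varsigma^2=V/m$ and $\sigma^2\ge(1-o(1))V/(\eta^2m)$. So the conditional law of $(u-x)/\sigma$ given the two batches is within $2\eta$ of $N(0,I)$. Take a maximal coupling conditionally on those batches. ∎

**Proof of Theorem 1.** By subadditivity, $F_x(t_I)\ge b\,\varphi(2\sqrt{|I|L_I}/b)\to\infty$, so $M\to\infty$. Put $t=(1+20\eta)t_I$. Since $(1+\varepsilon/3)/(1+\varepsilon)<1-\varepsilon/3$, for large $N$ we have

$$F_x(t)\le(1-20\eta)M. \tag{8}$$

A cell with $\bar p_ct>1/\eta$ contributes at least $b/(1+\eta)$ to $F_x(t)$, so there are at most $k$ such cells. Every other cell has $\bar p_ct\le(1+1/\eta)\varphi(\bar p_ct)$. Thus $V_0t\le2M/\eta$.

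By Lemma 4, w.h.p. $\sigma^2$ is a power of 2 between $V_0/M$ and $2000\eta^{-5}V_0/M$. This is a deterministic set of $O(1)$ values, and each satisfies

$$2\theta\sigma^2t\le8000\eta^4\le\eta. \tag{9}$$

By Lemma 5 and a union bound, it suffices to prove the conclusion w.h.p. for each fixed such $\sigma$, with $u=x+\sigma Z_0$ independent of batch 1.

By (4) and Gaussian tails, w.h.p. $\hat p_c=\bar p_c+o(\bar p_c+\sigma^2)$ uniformly over the cells. Using (9), we get

$$\bar p_c\le(1+\eta)\hat p_c\le(1+2\eta)\bar p_c\ \ \text{for active }c,\qquad \bar p_ct\le\eta\ \ \text{for inactive }c. \tag{10}$$

The direct look is $\kappa x+Z_0$ with $\kappa=1/\sigma$. For a whitened look, condition on $u$ and apply Lemma 1 with $G=A^{(1)}_{H^c}$, $e=x_{H^c}$ and $Y=A_H^{(1)}$. It shows that this look also equals $\kappa x+Z$ on its domain, with $Z$ standard Gaussian and $\kappa$ a random scalar. If $E(H)=0$, this holds directly with $\kappa=0$. Extend $Z$ to $H$ by independent Gaussian entries.

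Lemma 3 now applies to all $O(1)$ looks. An interval on which $x$ vanishes has score at most $1+\eta$, so the seeds are clean. Moreover, $I^*$ is a seed of any look that is defined on it and has $\kappa^2\ge(1-o(1))t$, because then

$$a(I^*)\ge(1-o(1))\frac{1+20\eta}{\sqrt{1+\eta}}>1+3\eta.$$

**Case 1: $I^*$ contains an active cell.** Its score in the direct look is at least $(\theta/2)\sqrt{b/\log N}\to\infty$, so it is a seed.

**Case 2: $\sigma^2t\le1$.** The direct look has $\kappa^2\ge t$, so $I^*$ is a seed.

**Case 3: $I^*\subset H^c$ and $\sigma^2t>1$.** Write $E=E(H)$. Then $Et\ge t\|x_I\|^2\to\infty$. By (8) and (10),

$$Et\le\nu^2t+(1+\eta)\sum_{c\not\subset H}b\,\varphi(\bar p_ct)\le M.$$

Thus $E<\sigma^2M$, and the grid in Step 3 contains a value $\lambda\in[E,E+\theta\sigma^2M]$. For this value, (8)–(10) give

$$\Phi(t)\le(1+2\eta)F_x(t)+\eta M\le(1-17\eta)M\le M_1/(1+\eta).$$

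Since $\lambda t\to\infty$, Lemma 2(a) gives $\tau=\operatorname{tr}R^{-1}\ge t$ w.h.p.

Write $y^{(1)}=\xi+A_H^{(1)}x_H$, where $\xi\sim N(0,EI)$ is independent of $A_H^{(1)}$. Lemma 1 gives

$$\kappa=\frac{\langle\xi,r\rangle}{E\|r\|}+\frac{\zeta}{\sqrt E}. \tag{11}$$

Rotating the columns within an active cell preserves both $R$ and the law of $A$. To find the law of the first term in (11), we may therefore take the active $x_c$ independent and uniform on their spheres. Then $y^{(1)}=\Xi\omega$, where

$$\Xi=\big[\sqrt E\,I,\ (\sqrt{\bar p_c}\,A_c^{(1)})_{c\subset H}\big].$$

The vector $\omega$ has independent blocks, one standard Gaussian and the others uniform on the sphere of radius $\sqrt b$. By (10), $\Xi\Xi^\top\preceq R$.

For symmetric $Q$, the form $\omega^\top Q\omega$ has mean $\operatorname{tr}Q$ and variance at most $2\|Q\|_F^2$. Indeed, the terms from different pairs of blocks are uncorrelated, the off-diagonal terms have their Gaussian variances, and a diagonal spherical term has $b/(b+2)$ times its Gaussian second moment.

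Condition on $A_H^{(1)}$ and take $Q=\Xi^\top R^{-2}\Xi$. Then $\operatorname{tr}Q\le\tau$ and $\|Q\|\le1/\lambda$. So $\|r\|^2$ has mean at most $\tau$ and variance at most $2\tau/\lambda$. Likewise,

$$\langle\xi,r\rangle=\xi^\top R^{-1}\xi+\xi^\top R^{-1}A_H^{(1)}x_H$$

has mean $E\tau$ and variance at most $2E^2\tau/\lambda+E\tau\le3E\tau$.

As $\lambda\tau\ge E\tau\ge Et\to\infty$, Chebyshev's inequality gives $\|r\|^2\le(1+o(1))\tau$ and $\langle\xi,r\rangle=(1+o(1))E\tau$ w.h.p. The last term of (11) is $o(\sqrt t)$ w.h.p. Hence $\kappa\ge(1-o(1))\sqrt t$, and $I^*$ is a seed.

The total failure probability is at most $2\eta+o(1)$. ∎

**Proof of Theorem 2.** Apply (4) with $h=3\log N$. W.h.p., uniformly over all $l$ and all intervals $I\subset S_l$,

$$\|x_I\|^2=p_l\big(|I|+o(\max\{|I|,b\})\big). \tag{12}$$

Fix such an $x$. Then $t_{S_i}=(1+o(1))t_i$. At most $d_l/b+2$ cells meet $S_l$, and each has $\bar p_c\le(1+o(1))p_l$. Hence $F_x(t_{S_i})\le(1+o(1))M_i$, and the proof of Theorem 1 applies with $I=S_i$.

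The seeds are clean and have length at most $2D$. By the separation of the groups, two seeds are linked exactly when they meet the same group. So the output is clean and has at most one interval per group. It has an interval $\hat J$ that meets $S_i$.

The look that supplies $\hat J$ is defined on $S_i^*$. Indeed, an active cell in $S_i^*$ would be a seed of the direct look, which has priority. Therefore $\operatorname{sc}(\hat J)\ge\max\{1+2\eta,\operatorname{sc}(S_i^*)\}$ in this look. By (7) and $n(S_i^*)=o(1)$,

$$a(\hat J)\ge\tfrac\eta2\operatorname{sc}(\hat J)\ge\tfrac\eta4\max\{1,a(S_i^*)\}. \tag{13}$$

For $J\in\mathcal J$ meeting $S_i$, put $q=|J|/d_i$. By (12),

$$\frac{a(J)}{a(S_i)}=\frac{|J\cap S_i|+o(\min\{|J|,d_i\})}{\sqrt{|J|d_i}}\sqrt{\frac{L_{S_i}}{L_J}}\le2\sqrt{\min\{q,1/q\}\,(1+\log_+q)}. \tag{14}$$

Also $a(S_i^*)\ge a(S_i)/\sqrt{1+\eta}$. So (13) and (14) confine $|\hat J|/d_i$ between two positive constants.

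Only $O(1)$ members of $\mathcal J$ of such lengths meet $S_i$, and w.h.p. $n(J)=o(1)$ on all of them. Comparing scores again gives $a(\hat J)\ge(1-o(1))a(S_i^*)$. The equality in (14) now yields

$$|\hat J\cap S_i|\ge(1-\eta)\sqrt{|\hat J|d_i}.$$

Thus $|\hat J\cap S_i|\ge(1-\eta)^2d_i$ and $|\hat J|\le(1-\eta)^{-2}d_i$. It follows that $|\hat J\triangle S_i|\le7\eta d_i\le\varepsilon d_i$. ∎

### C. Comparison with Arbitrary Algorithms

**Theorem 3.** *In a scene with $gD\ll N$, suppose $M\le(1-\varepsilon)M_i$. Consider any algorithm, with unlimited running time, that is told all parameters except the position of $S_i$. For some admissible position of $S_i$, the probability that its output is clean and contains an interval inside $3S_i$ tends to zero.*

*Proof.* Write $d=d_i$, $p=p_i$ and $L=\log(N/d)$. Choose $n\ge N/(4d)=e^L/4$ admissible positions $J_1,\dots,J_n$ whose triples are disjoint and avoid the other groups. This is possible because $gD\ll N$.

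Let $P_a$ be the law of $(A,y)$ when $S_i=J_a$, and let $\mathcal E_a$ be the corresponding success event. These events are disjoint, since an interval inside $3J_a$ is a false alarm under every other position.

Define a reference law $P_0$, with the same law for $A$, by $y\mid A\sim N(0,R)$, where

$$R=(\nu^2+pd)I+\sum_{l\ne i}p_lA_{S_l}A_{S_l}^\top.$$

Put $t=(1-\varepsilon/2)t_i$. In the notation of Lemma 2, $\Phi(t)\ge F(t)\ge(1-\varepsilon/2)M_i$, so $M\le(1-\varepsilon/2)\Phi(t)$. Also $\lambda t\ge pdt\to\infty$. By Lemma 2(b), w.h.p. the matrix $B=pR^{-1}$ satisfies

$$s:=\operatorname{tr}B\le(2-\varepsilon)\sqrt{L/d}=o(1),\qquad \|B\|\le1/d. \tag{15}$$

Condition on such a $B$, and put $G=A_{J_a}$. Under $P_a$ and given $A$, the vector $R^{-1/2}y$ is $N(0,I+W)$, with

$$W=B^{1/2}(GG^\top-dI)B^{1/2}.$$

This is a sum of $d$ independent copies of $vv^\top-B$, with $v\sim N(0,B)$. For such sums, the sample covariance bound of [14] states that $\mathbb E\|W\|\le C(\sqrt{d\|B\|s}+s)$ with an absolute constant $C$. By (15), this is $o(1)$.

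Let $f=\|W\|_F$. Direct computation gives

$$\mathbb Ef^2=d(s^2+\operatorname{tr}B^2)\le(2-\varepsilon)^2L+o(1).$$

The gradient of $f$ in $G$ is $2B^{1/2}WB^{1/2}G/f$. Its squared Frobenius norm is at most

$$4\|B\|\,\|B^{1/2}G\|^2\le4(1+\|W\|)/d.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}f=o(1)$. So w.h.p. $\|W\|=o(1)$ and $f\le(2-\varepsilon)\sqrt L+o(1)$.

Given such an $A$, the log likelihood ratio under $P_a$ is

$$\log\frac{dP_a}{dP_0}=\tfrac12\big(Z^\top WZ-\log\det(I+W)\big),\qquad Z\sim N(0,I).$$

Its mean is $(\tfrac14+o(1))f^2\le((1-\varepsilon/2)^2+o(1))L$, and its variance is $f^2/2=O(L)$. It therefore exceeds $(1-\varepsilon/2)L$ with probability $o(1)$, uniformly in $a$. Hence

$$\frac1n\sum_aP_a(\mathcal E_a)\le o(1)+\frac{e^{(1-\varepsilon/2)L}}{n}\sum_aP_0(\mathcal E_a). \tag{16}$$

The last sum is at most 1, so the right side tends to zero. ∎

For equal groups, these theorems show that the best possible relative recovery curve is a step.

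**Corollary (square root law).** *Place $g$ groups of length $d$ and power $p$ at distinct, uniformly random points of a grid of spacing $7d$. Suppose $\log N\ll d\ll N$ and $\log g\ll\log(N/d)$. Put*

$$M^*=2\sqrt{Kg\log(N/d)}\,\Big(1+\frac{\nu^2}{Kp}\Big).$$

*If $M\ge(1+\varepsilon)M^*$, then WASP with slowly vanishing accuracy parameter returns a set $T$ with $|T\triangle S|=o(K)$ w.h.p. If $M\le(1-\varepsilon)M^*$, every estimator $T$ with $|T|\le2K$ has $\mathbb E|T\cap S|=o(K)$.*

*Proof.* Since $pt_i\to0$, formula (2) gives $M_i=(1+o(1))M^*$. Run WASP with $D=d$ and accuracy $\varepsilon'<\varepsilon$, and let $T$ be the union of its output. With probability at least $1-\varepsilon'$, the output is clean with at most one interval per group. On this event each group contributes at most $3d$ to $|T\triangle S|$. By Theorem 2, the expectation of $|T\triangle S|$ over this event is at most $4\varepsilon'K$. Let $\varepsilon'\to0$ slowly.

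For the second claim, fix $\delta>0$ and reveal the positions of all groups but one. The remaining group is uniform on at least $e^L/8$ positions $J_a$. Apply (16) to the events $|T\cap J_a|\ge\delta d$. At most $2g/\delta=e^{o(L)}$ of them occur together, so the right side is still $o(1)$. ∎

Whitening is needed only when the powers differ. By Lemma 1, the plain correlation $A^\top y/\|y\|$ has $\kappa^2=(1+o(1))M/(\nu^2+\|x\|^2)$. This amounts to replacing $\varphi(s)$ by $s$ in (2), at a cost that grows without bound with the power of the strongest group. With whitening, a group of any power costs at most its own length. For example, without noise, a weak group of length $d$ behind arbitrarily strong groups of total length $K_0$ has threshold at most $K_0+2\sqrt{d\log(N/d)}$.

### D. A Note on Time Complexity

Let $a(T)$ be the maximum of $V_0$ and the energies of $x$ on the cells in $T_0\setminus T$. On the event in the proof of Lemma 4,

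$$a(T)\le V(T)\le33\eta^{-2}(k+1)\,a(T).$$

The quantity $a(T)$ takes at most $k+1$ values, and each iteration divides $V(T)$ by at least $2-o(1)$. So Step 1 makes $O((k+1)\log M)$ iterations, whatever the dynamic range.

In a scene, (12) puts the nonzero cell energies into at most $3g$ classes, each within a factor of 2. There are then $O(g\log M)$ iterations, each costing $O(MN+M^3)$ arithmetic operations. Steps 2–5 cost $O(MN+M^2|H|+M^3)$. The number of global searches is thus within a logarithmic factor of the number of groups, which was the aim in [1].

## V. EXTENSION TO EXACT RECOVERY

If no amplitude is too small, the boundaries can also be found exactly before $M$ reaches $K$. No separation of the groups is needed.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\nu=0$, and let $x$ be fixed with $|x_j|\ge\beta\|x\|/\sqrt K$ on $S$. Suppose $S$ is a union of disjoint intervals, each of length at least $C\beta^{-10}\log^4N$. Given $K$ and $\beta$, a polynomial-time algorithm finds $S$ exactly w.h.p. whenever*

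$$M\ge\Big(1-\frac{\beta^2}{900\log N}\Big)K.$$

*If $M=K$, it also finds $x$ exactly.*

### A. Implementation

In this section put $\eta=\beta^2/(900\log N)$ and $b=\lceil900\eta^{-2}\beta^{-4}\log N\rceil$. Discard rows so that $M\le K$.

1. From $m=\lceil\eta K\rceil$ rows, form $z=A^\top y/\|y\|$. Call a cell a seed if $\|z_c\|^2>b+6\sqrt{b\log N}$.
2. Let $U$ consist of the seeds and their neighboring cells. Let $\tilde x$ be the minimum norm solution, supported on $U$, of the other $M-m$ equations.
3. Return $\{j:|\tilde x_j|>\beta\|\tilde x\|/(2\sqrt K)\}$. If $M=K$, solve all the equations on this set.

### B. Recovery Guarantee

*Proof of Theorem 4.* Scale so that $\|x\|^2=K$. Choose $C$ so that each of the $g$ intervals has length at least $b/\eta$. Then $gb\le\eta K$.

By Lemma 1, $z=\kappa x+Z$, with $\kappa^2=(1+o(1))m/K\ge\eta/2$ w.h.p. Also w.h.p., every cell satisfies

$$|\|Z_c\|^2-b|\le4\sqrt{b\log N},\qquad |\langle x_c,Z_c\rangle|\le2\|x_c\|\sqrt{\log N}.$$

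So a cell disjoint from $S$ is not a seed. A cell inside $S$ has $\kappa^2\|x_c\|^2\ge15\sqrt{b\log N}\gg\log N$. For it, $\|z_c\|^2-b\ge(11-o(1))\sqrt{b\log N}$, so it is a seed. Consequently $S\subset U$ and $|U|\le K+4gb\le(1+4\eta)K$.

The remaining rows are independent of $U$. Their null space in $\mathbb R^U$ is uniformly distributed, and its dimension $|U|-M+m$ lies between $m$ and $7\eta K$. Let $\Pi$ be the projection on it, so that $\tilde x=x-\Pi x$. By rotation invariance,

$$\Pi x=\chi x+\sqrt{\chi(1-\chi)K}\,\omega,\qquad \chi=\|\Pi x\|^2/K,$$

where $\omega$ is uniform on the unit sphere of $x^\perp\subset\mathbb R^U$.

The variable $\chi$ has a beta distribution, and (4) gives $\chi\le8\eta$ w.h.p. The spherical tail bound $\Pr(|\omega_j|>h)\le2e^{-(K-1)h^2/2}$ gives $\max_j|\omega_j|\le2\sqrt{\log N/(K-1)}$ w.h.p. Therefore

$$\max_j|\tilde x_j-(1-\chi)x_j|\le6\sqrt{\eta\log N}=\beta/5.$$

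Thus $|\tilde x_j|\le\beta/5$ off $S$, and $|\tilde x_j|\ge3\beta/4$ on $S$. Since $\|\tilde x\|^2=(1-\chi)K$, the threshold in Step 3 is $(\tfrac12-o(1))\beta$, and the returned set is $S$. When $M=K$, the matrix $A_S$ is almost surely invertible, which gives $x$. ∎

The count $K$ for reconstruction cannot be lowered, even if $S$ is known, because the admissible amplitudes have nonempty interior in $\mathbb R^K$ when $\beta<1$.

## VI. DISCUSSION AND FUTURE WORK

Locating an extended target can require far fewer Gaussian measurements than reconstructing its echo. Formula (2) gives the required number to first order, for arbitrary powers and noise. A polynomial-time algorithm attains it, so there is no gap between statistical and computational limits for long groups.

The results have several limits. The guarantees hold for each signal with high probability over the matrix, not for all signals at once. The lower bound concerns Gaussian matrices and Gaussian amplitudes, and designed matrices or discrete amplitudes may need fewer measurements. The constants inside the algorithms were chosen for the proofs, and the power of $\log N$ in Theorem 4 was not optimized.

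Three questions remain open. The first is the threshold for groups of length comparable to $\log N$, where $pt_i$ no longer vanishes and a computational gap may appear. The second is whether (2) holds for the $\pm1$ matrices used in hardware. The third is the threshold for the B-scan model of [1], in which all antenna positions share one matrix and the support drifts from one position to the next.
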